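\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title{On the Limits of the Karlin--Rinott Entropy Inequality for Many Summands without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

An inequality conjectured by Karlin and Rinott (1981) and proved by Yu (2008) implies that no weighted average of $n$ i.i.d.\ log-concave random variables has less entropy than the sample mean. This note shows how far log-concavity can be weakened when $n$ is large. Finite variance, finite entropy and a polynomially decaying characteristic function are enough (Theorem \ref{main}). Examples (Theorem \ref{examples}) show that the moment condition cannot be lowered, and that a single continuous density with compact support can violate the inequality for every $n\geq 2$.

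Let $X,X_1,X_2,\ldots$ be i.i.d.\ with a density $p$ on $\mathbf{R}$. The entropy and the entropy power of $X$ are
$$H(X)=\int\eta(p),\qquad N(X)=\frac{e^{2H(X)}}{2\pi e},\qquad\text{where }\eta(x)=-x\log x.$$
For $\ba\in\mathbf{R}^n$ we put $S_\ba=\sum a_iX_i$, $|\ba|^2=\sum a_i^2$ and $|\ba|_\infty=\max|a_i|$. The sample mean is $\bar X_n$. We write $\ba\prec\bb$ ({\it majorization}) if $\ba$ is a convex combination of permutations of $\bb$. Yu's theorem states that $H(S_\ba)$ is {\it Schur convex} when $p$ is log-concave, i.e., $\ba\prec\bb$ implies $H(S_\ba)\leq H(S_\bb)$. Our substitute for log-concavity is
\begin{equation}
\label{cond}
EX^2<\infty,\qquad |Ee^{itX}|=O(|t|^{-\beta})\ \text{ as }|t|\to\infty,\ \text{ for some }\beta>0.
\end{equation}

\begin{theorem}
\label{main}
Assume (\ref{cond}) and $H(X)>-\infty$. For all sufficiently large $n$, equal weights are the unique minimizer of $H(S_\ba)$ subject to $\sum_{i=1}^n a_i=1$. More precisely,
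\begin{equation}
\label{sharp}
\lim_{n\to\infty}\ \inf_\ba\ \frac{N(S_\ba)-N(\bar X_n)}{\sum_{i=1}^n(a_i-1/n)^2}=N(X),
\end{equation}
the infimum being over all nonconstant $\ba\in\mathbf{R}^n$ with $\sum a_i=1$.
\end{theorem}

A slightly higher moment gives Schur convexity itself, as long as no weight dominates.

\begin{theorem}
\label{schur}
Assume (\ref{cond}) and $E|X|^{2+\nu}<\infty$ for some $\nu>0$. For each $\gamma\in(0,1)$ there is $\epsilon>0$, not depending on $n$, such that
$$H(S_\bb)-H(S_\ba)\geq\gamma\log\frac{|\bb|}{|\ba|}\qquad\text{whenever }\ba\prec\bb\text{ and }0<|\bb|_\infty\leq\epsilon|\ba|.$$
\end{theorem}

The next theorem shows where such extensions must stop. A {\it modulus} is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is {\it of H\"{o}lder type} if $\omega(t)=O(t^\beta)$ as $t\downarrow0$ for some $\beta>0$. A function $p$ has modulus $\omega$ if $|p(x)-p(y)|\leq C\omega(|x-y|)$ for some constant $C$.

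\begin{theorem}
\label{examples}
i) For every modulus $\omega$ not of H\"{o}lder type there is a density with modulus $\omega$, supported in $[0,1]$, with the following property. For every $n\geq2$, equal weights are not even a local minimizer of $H(S_\ba)$ subject to $\sum_{i=1}^n a_i=1$.

ii) For every continuous $\Psi\geq0$ with $\Psi(x)=o(x^2)$ as $x\to\infty$ there is a scale mixture $X$ of centered normal laws of variance at least one such that $E\Psi(|X|)$ and $H(X)$ are finite, and
$$\limsup_{m\to\infty}\ [H(\bar X_{2m})-H(\bar X_m)]=\infty.$$

iii) There is an $X$ satisfying the hypotheses of Theorem \ref{main} such that, for infinitely many $n$, one can find $\ba\prec\bb$ in $[1-1/n,\,1+1/n]^n$ with $H(S_\ba)>H(S_\bb)$.
\end{theorem}

A compactly supported H\"{o}lder density, like a density of bounded variation, is bounded and has a polynomially decaying characteristic function. Theorems \ref{main} and \ref{examples} therefore give two exact thresholds.

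\begin{corollary}
\label{coro}
Consider the property that $\bar X_n$ minimizes $H(S_\ba)$ subject to $\sum_{i=1}^n a_i=1$ for all large $n$. It holds for every compactly supported density with modulus $\omega$ if and only if $\omega$ is of H\"{o}lder type. For $r>0$, it holds for every density of bounded variation with $E|X|^r<\infty$ if and only if $r\geq2$.
\end{corollary}

By part iii), Theorem \ref{schur} fails for $\nu=0$. Thus a second moment suffices for the optimality of the sample mean, but not for Schur convexity near it. The assumption $H(X)>-\infty$ in Theorem \ref{main} is needed because $X_1$ is itself a competitor. Yu (2008) noted that equal weights are not optimal for $n$ gamma variables of shape $1/n$, so the threshold for $n$ must depend on the law. That example changes with $n$, and by Theorem \ref{main} any fixed gamma law is a counterexample for only finitely many $n$.

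The later work known to us on weights with a fixed sum retains a convexity assumption. Li et al.\ (2020) treat $s$-concave densities and R\'{e}nyi entropies, and Fu and Li (2026) bound the entropy gap for two log-concave vectors. Entropic central limit theorems (Barron 1986, Artstein et al.\ 2004) need no convexity. However, their error terms do not vanish at equal weights, so they can locate a minimizer only approximately. Maximizing the entropy at a fixed $\sum a_i^2$ is a different problem; see Eskenazis et al.\ (2018) and Luo (2026).

\medskip
Our main tool is the {\it score} $\rho_Y=-f'/f$ of a random variable $Y$ with an absolutely continuous density $f$ (set $\rho_Y=0$ where $f=0$). If $\rho_Y(Y)$ is integrable then it has mean zero, and for $Z$ independent of $Y$,
\begin{equation}
\label{proj}
\rho_{Y+Z}(Y+Z)=E[\rho_Y(Y)\mid Y+Z].
\end{equation}
If the Fisher information $E\rho_Y(Y)^2$ is finite, then $\sqrt f$ is locally absolutely continuous with derivative $-\rho_Y\sqrt f/2$. We abbreviate $S=S_\ba$ and $\rho=\rho_S$, and write $g_i$ for the density of $Z_i=S-a_iX_i$. The standard normal density is $\phi$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

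Until Theorem \ref{main} is proved we assume (\ref{cond}) and normalize $EX=0$, $EX^2=1$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or $\ba$. Estimates are stated along an arbitrary sequence of weight vectors with
\begin{equation}
\label{spread}
|\ba|\to1,\qquad|\ba|_\infty\to0,
\end{equation}
and hold from some term on. Because the sequence is arbitrary, they are uniform in any auxiliary choice that preserves (\ref{spread}), such as the deletion of one or two coordinates.

Lemma \ref{llt} is a standard local limit theorem.

\begin{lemma}
\label{llt}
Under (\ref{spread}), $|Ee^{itS}|\leq C(1+|t|)^{-3}$, the density $f$ of $S$ satisfies $f\to\phi$ and $f'\to\phi'$ uniformly, and $N(S)\to1$.
\end{lemma}
{\bf Proof.}
Considering small, moderate and large $t$ separately, we get $|Ee^{itX}|\leq(1+t^2)^{-c}$ for all $t$. Since $x^{-1}\log(1+xt^2)$ decreases in $x>0$,
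$$|Ee^{itS}|\leq(1+\epsilon^2t^2)^{-c|\ba|^2/\epsilon^2}\qquad\text{when }|\ba|_\infty\leq\epsilon.$$
A small fixed $\epsilon$ gives the first claim. Lindeberg's theorem, Fourier inversion and dominated convergence give the second. Eventually $f\leq1$, so $\eta(f)\geq0$, and Fatou's lemma yields $\liminf N(S)\geq1$. Finally, $N(S)\leq ES^2\to1$. \qed

\medskip
Lemma \ref{block} bounds moments of scores. The method is that of Bobkov et al.\ (2014) and Bobkov (2019). We need the additional factor $1+Y^2$, at no cost in moments of $X$.

\begin{lemma}
\label{block}
For each integer $q\geq2$ there are $k$ and $C_q$ such that every $Y=\sum_{i=1}^kb_iX_i$ with $1/2\leq|b_i|\leq2$ satisfies
\begin{equation}
\label{blockeq}
E[(1+Y^2)|\rho_Y(Y)|^q]\leq C_q.
\end{equation}
Moreover, $E|\rho(S)|^q\leq C_q$ under (\ref{spread}).
\end{lemma}
{\bf Proof.}
Constants in this proof may depend on $q$. First take $q+1$ independent uniform variables on intervals with half-lengths in $[1,2]$. Their sum has a symmetric log-concave density, which equals $\kappa x^q$, with $\kappa\leq1$, at distance $x\leq2$ from an end of its support. The absolute value of the score is $q/x$ there and at most $q/2$ elsewhere, so its $q$th moment is at most $C$. A uniform variable of half-length at least $\ell$ is the independent sum of a discrete variable and a uniform variable of half-length in $[\ell,2\ell]$. By scaling and (\ref{proj}), the bound $C\ell^{-q}$ therefore holds for any independent sum containing $q+1$ uniform terms of half-length at least $\ell$.

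Choose $k_0$ with $\beta(k_0-1)\geq3$. A sum $W$ of $k_0$ of the terms $b_iX_i$ has a characteristic function $\chi$ with $|\chi|+|\chi'|\leq C(1+|t|)^{-3}$. Its density $f$ is thus $C^1$ and vanishes at infinity, and by Plancherel's theorem
$$\Big(\int|f'|\Big)^2\leq\pi\int(1+x^2)f'(x)^2\,{\rm d}x\leq C.$$
Draw $(W,u)$ uniformly from the region under the graph of $f$, and let $(M-L,M+L)$ be the component of $\{f>u\}$ containing $W$. Then $W=M+LU$, with $U$ uniform on $[-1,1]$ and independent of $(M,L)$. We have $E(M^2+L^2/3)=EW^2\leq C$ and
$$EL^{-1}=2\int_0^\infty\#\{\text{components of }\{f>u\}\}\,{\rm d}u\leq2\int|f'|\leq C.$$

With $k=(2q+1)k_0$ we can accordingly write $Y=\sum_{j=1}^{2q+1}(M_j+L_jU_j)$. Let $\ell$ be the median of the $L_j$, and let $r$ be the score of the conditional law of $Y$ given all the $(M_j,L_j)$, evaluated at $Y$. The first paragraph gives
$$E[(1+Y^2)|r|^q]\leq C\sum_jE[(1+M_j^2+L_j^2)\ell^{-q}].$$
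For each $j$, at least $q$ indices $i\neq j$ have $L_i\leq\ell$. Hence $\ell^{-q}\leq\sum_A\prod_{i\in A}L_i^{-1}$, where $A$ runs over the $q$-element sets not containing $j$. By independence the last display is bounded. Since $\rho_Y(Y)=E[r\mid Y]$, Jensen's inequality gives (\ref{blockeq}).

Under (\ref{spread}), sort the nonzero weights into the classes $2^{-l-1}<|a_i|\leq2^{-l}$, and cut each class into blocks of $k$ terms, leaving fewer than $k$. The squares of the leftover weights sum to $O(|\ba|_\infty^2)$. The $j$th block sum is $s_jY_j$, with $s_j$ a power of $2$ and $Y_j$ as in (\ref{blockeq}), and $v=\sum s_j^2\geq1/(2k)$. By (\ref{proj}), $\rho(S)$ is a conditional expectation of $v^{-1}\sum s_j\rho_{Y_j}(Y_j)$. The Marcinkiewicz--Zygmund inequality, $\|\sum\xi_j\|_q^2\leq C\sum\|\xi_j\|_q^2$ for independent centered $\xi_j$, now gives $\|\rho(S)\|_q^2\leq C/v$. \qed

\medskip
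Lemma \ref{deriv} identifies $D_i(\ba)=E[X_i\rho(S_\ba)]$ as the partial derivatives of the entropy. It does not use the normalization of $X$.

\begin{lemma}
\label{deriv}
Let $a_i(t)=a_i+t\delta_i$, with $t$ in a compact interval. Suppose that, uniformly in $t$, the variables $Z_i$ have bounded Fisher information and satisfy $|Ee^{iuZ_i}|=O(|u|^{-3})$. Then $H(S_{\ba(t)})$ is absolutely continuous in $t$, with derivative $\sum\delta_iD_i(\ba(t))$.
\end{lemma}
{\bf Proof.}
By Fourier inversion the density $f(s)$ of $S_{\ba(t)}$ is bounded and $C^1$ in $(s,t)$, and
$$\partial_tf(s)=-\sum\delta_iE[X_ig_i'(s-a_i(t)X_i)].$$
In particular $\int|\partial_tf|$ is bounded. Put $\eta_\epsilon(x)=-x\log(x+\epsilon)$. Fubini's theorem and integration by parts show that $\int\eta_\epsilon(f)$ is absolutely continuous, with derivative
$$\sum\delta_iE[X_i\eta_\epsilon''(f(S))f'(S)]=\sum\delta_iE\Big[X_i\rho(S)\frac{f(S)(f(S)+2\epsilon)}{(f(S)+\epsilon)^2}\Big].$$
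The fraction lies in $[0,1]$ and tends to $1$ almost surely as $\epsilon\downarrow0$, while $\|\rho(S)\|_2$ is bounded by (\ref{proj}). Also $\int\eta_\epsilon(f)\uparrow H(S)$. Integrate in $t$ and pass to the limit. \qed

\medskip
By Lemmas \ref{llt} and \ref{block} and scaling, Lemma \ref{deriv} applies to every segment on which $|\ba|_\infty/|\ba|$ is small enough. Lemma \ref{pair} compares two partial derivatives, with an error that vanishes when the two weights agree.

\begin{lemma}
\label{pair}
Put $\Delta=a_i-a_j$, $V=X_i-X_j$ and $\Theta=\min(1,|\Delta V|)$. Under (\ref{spread}), uniformly in $i\neq j$,
$$|D_i-D_j-\Delta|\leq o(1)\big(|\Delta|+\|\Theta\rho(S)\|_2\big).$$
\end{lemma}
{\bf Proof.}
Let $Y=a_iX_i+a_jX_j$ and $Y'=Y-\Delta V$, and let $g$ be the density of $Z=S-Y$. Interchanging $X_i$ and $X_j$ turns $(V,Y)$ into $(-V,Y')$, so
\begin{equation}
\label{swap}
D_i-D_j=\frac12E\int V\rho(s)[g(s-Y)-g(s-Y')]\,{\rm d}s.
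\end{equation}
We may assume $\Delta\neq0$. Fix $r\geq2$, and let $\mathcal{E}$ be the event that $|X_i|,|X_j|\leq r$. On $\mathcal{G}=\mathcal{E}\times[-r,r]$, Lemma \ref{llt} gives, uniformly,
$$\rho(s)=s+o(1),\qquad g(s-Y)-g(s-Y')=\Delta V[s\phi(s)+o(1)].$$
Hence $\mathcal{G}$ contributes $\Delta(\kappa_r+o(1))$ to (\ref{swap}), where $\kappa_r=\frac12E[V^2;\mathcal{E}]\int_{-r}^rs^2\phi(s)\,{\rm d}s$ tends to $1$ as $r\to\infty$.

Put $h(s)=\sqrt{g(s-Y)}-\sqrt{g(s-Y')}$. By the Cauchy--Schwarz inequality and the same interchange, the rest of (\ref{swap}) is at most
$$\|\Theta\rho(S)\|_2\Big(E\int1_{\mathcal{G}^c}V^2\Theta^{-2}h(s)^2\,{\rm d}s\Big)^{1/2}$$
in absolute value. By Lemma \ref{block}, we always have
$$\int h^2\leq\min\big(2,\ \Delta^2V^2E\rho_Z(Z)^2/4\big)\leq C\Theta^2.$$
On $\mathcal{E}$ we eventually have $|Y|,|Y'|\leq1/2$, and then
$$\int_{|s|>r}h^2\leq\Theta^2E[\rho_Z(Z)^2;|Z|>r-1]\leq C\Theta^2/r,$$
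by Lemma \ref{block} with $q=4$ and Chebyshev's inequality. The expression under the square root is therefore at most $C(E[V^2;\mathcal{E}^c]+1/r)$, which tends to zero as $r\to\infty$. \qed

\medskip
{\bf Proof of Theorem \ref{schur}.}
Under (\ref{spread}), H\"{o}lder's inequality and Lemma \ref{block} give $\|\Theta\rho(S)\|_2\leq|\Delta|\,\|V\rho(S)\|_2\leq C|\Delta|$. By Lemma \ref{pair} and scaling, there is $\epsilon>0$ such that
$$D_i(\mathbf{x})-D_j(\mathbf{x})\geq\gamma\frac{x_i-x_j}{|\mathbf{x}|^2}=\gamma(\partial_i-\partial_j)\log|\mathbf{x}|$$
whenever $x_i\geq x_j$ and $0<|\mathbf{x}|_\infty\leq\epsilon|\mathbf{x}|$. Up to permutations, $\bb$ is reached from $\ba$ along finitely many segments, each moving two coordinates apart and preserving their sum (Marshall and Olkin 1979, Chapter 2). Every point $\mathbf{x}$ on the way satisfies $\ba\prec\mathbf{x}\prec\bb$, so $|\mathbf{x}|_\infty\leq|\bb|_\infty\leq\epsilon|\ba|\leq\epsilon|\mathbf{x}|$. Integrate using Lemma \ref{deriv}. \qed

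\medskip
With only two moments this argument must fail, in view of Theorem \ref{examples} iii). A rare large value of $X_i$ can carry $S$ to a point where the score is large. To control this effect we compare $X_i$ with the many summands whose weights are close to the average. We work along a sequence with
\begin{equation}
\label{near}
a_i=n^{-1/2}+\delta_i,\quad\sum_{i=1}^n\delta_i=0,\quad n\to\infty,\quad0<\tau=\Big(\sum\delta_i^2\Big)^{1/2}\to0,
\end{equation}
which implies (\ref{spread}). The set $K=\{l:|\delta_l|\leq2\tau/\sqrt n\}$ has at least $3n/4$ elements, and $\sqrt n\,a_l\to1$ uniformly on $K$. Put $Q=\sum a_i^2X_i^2$.

\begin{lemma}
\label{tails}
There are $C_0\geq1$ and $c_0>0$ such that, under (\ref{near}),
\begin{align}
g_l(z)&\geq e^{-C_0(1+z^2)},&&l\in K,\ |z|\leq n^{1/4},\label{lower}\\
E[1+Q;|\rho(S)|>\lambda]&\leq C(e^{-c_0\lambda^2}+n^{-1}\lambda^{-3}),&&\lambda\geq1.\label{upper}
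\end{align}
\end{lemma}
{\bf Proof.}
For (\ref{lower}), let $m=\lceil z^2\rceil+4$, and choose $m$ disjoint groups of $\lfloor n/(2m)\rfloor$ indices in $K\setminus\{l\}$. After multiplication by $\sqrt{2m}$, the weights of each group satisfy (\ref{spread}). Each rescaled group sum thus has density at least $c$ on $[-3,3]$.

If $|y-z|\leq2$, then $\mu=y\sqrt{2m}/m$ lies in $[-2,2]$, and each of these densities is at least $2c$ times the uniform density on $[\mu-1,\mu+1]$. A sum of $m$ such uniform variables has density at least $1/(2m)$ at its mode $m\mu$. So the total of the unscaled groups has density at least $(2c)^m/\sqrt{2m}$ at $y$. The remaining part of $Z_l$ has variance at most $2$, and lies in $[-2,2]$ with probability at least $1/2$. This proves (\ref{lower}).

For (\ref{upper}), take $k$ from Lemma \ref{block} with $q=8$. Write $S=Y_0+Y_1+\cdots+Y_m$, where now $m\geq cn$ and $Y_1,\ldots,Y_m$ are sums over disjoint $k$-element subsets of $K$. Put $\xi_0=0$, $\xi_j=\rho_{Y_j}(Y_j)/m$ for $j\geq1$, and $R=\sum\xi_j$. Then $\rho(S)=E[R\mid S]$, and (\ref{blockeq}) applied to $\sqrt n\,Y_j$ gives
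$$E\xi_j^8\leq Cn^{-4},\qquad E[Y_j^2\xi_j^8]\leq Cn^{-5}.$$
The Fuk--Nagaev inequality (Nagaev 1979) states that, for independent centered $\xi_j$ and $x>0$,
$$P\Big(\Big|\sum\xi_j\Big|>x\Big)\leq2\exp\Big(-\frac{cx^2}{\sum E\xi_j^2}\Big)+Cx^{-8}\sum E\xi_j^8.$$
Integrating this, we find that $(|R|-\lambda/4)_+$ and each $(|R-\xi_j|-\lambda/4)_+$ have $L^2$ norm at most $C\varepsilon$, where $\varepsilon=e^{-c_0\lambda^2}+n^{-1}\lambda^{-3}$.

Let $\Phi(x)=(|x|-\lambda/2)_+$, a convex function with $2\Phi\geq1$ for $|x|>\lambda$. Both $S^2-Q$ and $S^2-\sum Y_j^2$ are sums of cross products of independent centered variables, so they have second moment at most $2|\ba|^4$. The Cauchy--Schwarz and conditional Jensen inequalities give
\begin{align*}
E[(1+Q)\Phi(\rho(S))]&\leq E[S^2\Phi(\rho(S))]+C\|\Phi(\rho(S))\|_2\\
&\leq E[S^2\Phi(R)]+C\varepsilon\\
&\leq\sum_{j=0}^mE[Y_j^2\Phi(R)]+C\varepsilon.
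\end{align*}
Finally, $\Phi(R)\leq(|R-\xi_j|-\lambda/4)_++C\lambda^{-7}\xi_j^8$, and $R-\xi_j$ is independent of $Y_j$. The last sum is therefore at most $C\varepsilon|\ba|^2+Cn^{-4}\lambda^{-7}\leq C\varepsilon$. \qed

\medskip
Lemma \ref{key} takes the place of H\"{o}lder's inequality in the proof of Theorem \ref{schur}.

\begin{lemma}
\label{key}
Put $d_i=|\delta_i|+2\tau/\sqrt n$. Under (\ref{near}), for every $i$,
$$E[\min(X_i^2,d_i^{-2})\rho(S)^2]\leq C.$$
\end{lemma}
{\bf Proof.}
Let $W=\min(X_i^2,d_i^{-2})$ and $T=|Z_i|+d_i|X_i|$, so that $EWT^2\leq2EZ_i^2+2\leq C$. Define $\gamma>0$ by $C_0\gamma^2=c_0/2$, and put
$$F(\lambda)=E[W;\ |\rho(S)|>\lambda,\ T\leq\gamma\lambda].$$
Integration over the levels of $|\rho(S)|$ gives
\begin{equation}
\label{levels}
E[W\rho(S)^2]\leq1+\gamma^{-2}EWT^2+\int_1^\infty2\lambda F(\lambda)\,{\rm d}\lambda.
\end{equation}

We bound $F$ in two ways. Either $a_i\geq1/(2\sqrt n)$ or $d_i\geq1/(2\sqrt n)$. Hence $W\leq4n(1+Q)$, and
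$$F(\lambda)\leq4nE[1+Q;|\rho(S)|>\lambda].$$
Next suppose $\gamma\lambda\leq n^{1/4}$ and $l\in K$. The pair $(X_i,S)$ has density $p(x)g_i(s-a_ix)$. Since $|a_i-a_l|\leq d_i$, the condition $|s-a_ix|+d_i|x|\leq\gamma\lambda$ implies $|s-a_lx|\leq\gamma\lambda$. Under this condition Lemma \ref{llt} and (\ref{lower}) give
$$g_i(s-a_ix)\leq1\leq Ce^{c_0\lambda^2/2}g_l(s-a_lx).$$
It follows that $F(\lambda)\leq Ce^{c_0\lambda^2/2}E[X_l^2;|\rho(S)|>\lambda]$. Average over $l\in K$, noting that $|K|^{-1}\sum_{l\in K}X_l^2\leq CQ$. When $\gamma\lambda>n^{1/4}$ we have $n\leq e^{c_0\lambda^2/2}$. So for all $\lambda\geq1$,
$$F(\lambda)\leq C\min(n,e^{c_0\lambda^2/2})E[1+Q;|\rho(S)|>\lambda]\leq C(e^{-c_0\lambda^2/2}+\lambda^{-3}),$$
by (\ref{upper}). Insert this in (\ref{levels}). \qed

\medskip
{\bf Proof of Theorem \ref{main}.}
As $0<N(X)\leq1$, it is enough to prove (\ref{sharp}). The choice $\ba=(1,0,\ldots,0)$ shows that the upper limit is at most $N(X)$. For the lower limit, multiply all weights by $\sqrt n$, so that $a_i=n^{-1/2}+\delta_i$ with $\sum\delta_i=0$ and $|\ba|^2=1+\tau^2$. We must show that
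\begin{equation}
\label{goal}
\liminf\frac{N(S_\ba)-N(\sqrt n\bar X_n)}{\tau^2}\geq N(X)
\end{equation}
along any sequence with $n\to\infty$. We may assume that $\tau$ has a limit in $[0,\infty]$.

Suppose $\tau\to0$. With $d=d_i+d_j\geq|\Delta|$, the variable $\Theta$ of Lemma \ref{pair} satisfies
$$\Theta^2\leq2d^2[\min(X_i^2,d_i^{-2})+\min(X_j^2,d_j^{-2})].$$
Lemmas \ref{pair} and \ref{key} give $D_i-D_j=\delta_i-\delta_j+o(d_i+d_j)$, uniformly. Since $\sum d_i^2\leq10\tau^2$,
$$\sum_i\delta_iD_i=\frac1n\sum_{i<j}(\delta_i-\delta_j)(D_i-D_j)=(1+o(1))\tau^2.$$
Apply this with $t\delta_i$ in place of $\delta_i$, uniformly in $0<t\leq1$. Lemma \ref{deriv} yields $H(S_\ba)-H(\sqrt n\bar X_n)=(1+o(1))\tau^2/2$. As $N(\sqrt n\bar X_n)\to1$, the ratio in (\ref{goal}) tends to $1\geq N(X)$.

In the other cases we use $N(\sqrt n\bar X_n)\leq1$ and the entropy power inequality, $N(Y+Z)\geq N(Y)+N(Z)$ for independent $Y,Z$ (Stam 1959). It gives $N(S_\ba)\geq(1+\tau^2)N(X)$, which settles the case $\tau\to\infty$. If $\tau$ has a finite positive limit, form $\ba'$ by deleting the $\lfloor\sqrt n\rfloor$ weights of largest absolute value. Then $|\ba'|_\infty\to0$. The deleted weights have sum $O(n^{1/4})$, so $|\ba'|^2\geq1-o(1)$ by the Cauchy--Schwarz inequality. Lemma \ref{llt} gives $N(S_{\ba'})=|\ba'|^2+o(1)$, and therefore
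$$N(S_\ba)\geq|\ba'|^2+(1+\tau^2-|\ba'|^2)N(X)-o(1)\geq1+\tau^2N(X)-o(1).\qed$$

\medskip
We turn to the examples, where constants may depend on all data held fixed. A fast oscillation in a density survives convolution when the weights are nearly equal, and it lowers the entropy. For part i) we need an oscillation that lowers the entropy {\it more} when two weights are slightly changed. For a real function $h$ and a number $\theta$, put $h_\pm(x)=h(x)e^{\pm i\theta x}$ and
$$A=h^{*n},\qquad B=h_+*h_-*h^{*(n-2)}.$$
If $|h|\leq u$, then $|A|,|B|\leq u^{*n}$. The property required is
\begin{equation}
\label{gain}
\int\frac{|B|^2}{u^{*n}}>\int\frac{A^2}{u^{*n}},
\end{equation}
with $0/0=0$. It is preserved when $u$ and $h$ are multiplied by the same positive constant, translated together, or dilated together (with $\theta$ rescaled).

\begin{lemma}
\label{pattern}
For each $n\geq2$ there are $\theta>0$ and smooth compactly supported $u,h$, with $|h|\leq u$, that satisfy (\ref{gain}).
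\end{lemma}
{\bf Proof.}
Let $b\geq0$ be a nonzero smooth function supported in $(-\frac1{2n},\frac1{2n})$, and let $\theta=\pi/2$. Define $u=\sum u_kb(\cdot-k)$ and $h=\sum h_kb(\cdot-k)$ by
\begin{align*}
U(z)=\sum u_kz^k&=1+\epsilon z+\epsilon^2z^2+z^3+z^4+z^5,\\
P(z)=\sum h_kz^k&=1+z-\tfrac{n-1}2z^2.
\end{align*}
Let $U_k$, $A_k$, $B_k$ be the coefficients of $U(z)^n$, $P(z)^n$ and $P(iz)P(-iz)P(z)^{n-2}$. For $|x|\leq1/2$,
$$u^{*n}(k+x)=U_kb^{*n}(x),\quad A(k+x)=A_kb^{*n}(x),\quad B(k+x)=B_k\tilde b(x),$$
where $\tilde b=b_+*b_-*b^{*(n-2)}$. The function $\tilde b$ is not identically zero, since its Fourier transform is a product of nonzero entire functions.

Now $A_2=\binom n2-n(n-1)/2=0$. On the other hand, $P(iz)P(-iz)=1+nz^2+O(z^4)$, and the coefficient of $z^2$ in $P(z)^{n-2}$ is $2-n$, so $B_2=2$. Also $U_0=1$, $U_1=n\epsilon$, $U_2=\binom{n+1}2\epsilon^2$, and $U_k\geq1$ for $3\leq k\leq2n$. As $\epsilon\downarrow0$, the left side of (\ref{gain}) is thus at least $c\epsilon^{-2}$, and the right side is $O(\epsilon^{-1})$. Fix a small $\epsilon$, and then multiply $h$ by a small positive constant to obtain $|h|\leq u$. \qed

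\medskip
Lemma \ref{osc} turns (\ref{gain}) into an entropy comparison. For a bounded, compactly supported $u\geq0$ and positive weights, let $\mathcal{H}(u,\ba)=\int\eta(f)$, where $f$ is the convolution of the functions $u(x/a_i)/a_i$. This is $H(S_\ba)$ when $u$ is the density of $X$. Multiplying $u$ by a positive constant does not affect comparisons between weight vectors of the same length. Since $\eta$ is H\"{o}lder of order $1/2$ on bounded intervals, $\mathcal{H}(\cdot,\ba)$ is continuous in the uniform norm on functions supported in $[0,1]$. Write $\mathbf{1}=(1,\ldots,1)$.

\begin{lemma}
\label{osc}
Let $u,h$ be compactly supported Lipschitz functions satisfying $|h|\leq u$ and (\ref{gain}). Put
$$u_\lambda(x)=u(x)+\lambda^{-1/(8n)}h(x)\cos\lambda x,\qquad\ba_\lambda=(1-\theta/\lambda,\,1+\theta/\lambda,\,1,\ldots,1).$$
Then $\mathcal{H}(u_\lambda,\ba_\lambda)<\mathcal{H}(u_\lambda,\mathbf{1})$ for all large $\lambda$.
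\end{lemma}
{\bf Proof.}
All functions below are supported in a fixed bounded interval. Let $a_j$ be the coordinates of $\ba_\lambda$, and let $(v_1,\ldots,v_n)=(h_+,h_-,h,\ldots,h)$. Uniformly in $x$,
$$u_\lambda(x/a_j)/a_j=u(x)+\tfrac12\lambda^{-1/(8n)}\big[v_j(x)e^{i\lambda x}+\overline{v_j(x)}e^{-i\lambda x}\big]+O(1/\lambda).$$
Expand the convolution over $j$. Any term involving two different frequencies among $0,\pm\lambda$ is $O(1/\lambda)$, by integration by parts. With $F=u^{*n}$ and $\kappa=2^{1-n}\lambda^{-1/8}$, the convolution therefore equals
$$F(x)+\kappa\,{\rm Re}[B(x)e^{i\lambda x}]+O(1/\lambda).$$
Over one period $2\pi/\lambda$, the functions $F$ and $B$ vary by $O(1/\lambda)$. Using the H\"{o}lder continuity of $\eta$, and then Taylor's formula and $|B|\leq F$, we obtain
\begin{align*}
\mathcal{H}(u_\lambda,\ba_\lambda)&=\frac1{2\pi}\int\!\!\int_0^{2\pi}\eta(F+\kappa|B|\cos t)\,{\rm d}t\,{\rm d}x+O(\lambda^{-1/2})\\
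&=\int\eta(F)-\frac{\kappa^2}4\int\frac{|B|^2}F+O(\lambda^{-3/8}).
\end{align*}
The same computation with $\theta=0$ gives $\mathcal{H}(u_\lambda,\mathbf{1})$, with $A$ in place of $B$. Since $\kappa^2$ is of order $\lambda^{-1/4}$, the claim follows from (\ref{gain}). \qed

\medskip
{\bf Proof of Theorem \ref{examples} i).}
Let $n_1,n_2,\ldots$ list each integer $n\geq2$ infinitely often. Define disjoint intervals in $[0,1]$ by
$$x_1=\frac12,\qquad x_j=\frac{x_{j-1}}{4n_j},\qquad I_j=\Big[x_j,\ \Big(1+\frac1{4n_j}\Big)x_j\Big].$$
If a sum of $n=n_j$ points of $\bigcup I_l$ lies in $nI_j=[nx_j,(n+1/4)x_j]$, then all the points lie in $I_j$. Indeed, a point of an earlier interval makes the sum at least $4nx_j$. If there is no such point, a point of a later interval makes the sum less than $(n-1/2)x_j$.

By Lemma \ref{pattern}, choose $(u_j,h_j,\theta_j)$ satisfying (\ref{gain}) for $n=n_j$, with $|h_j|\leq u_j$, where $u_j$ is supported in $I_j$ and has Lipschitz constant at most $2^{-j}$. Starting with $p_0=\sum u_j$, define
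$$p_j=p_{j-1}+e_j,\qquad e_j(x)=\lambda_j^{-1/(8n_j)}h_j(x)\cos\lambda_jx.$$
The Lipschitz function $p_{j-1}$ equals $u_j$ on $I_j$. By the preceding paragraph, $p_{j-1}^{*n_j}=u_j^{*n_j}$ on $n_jI_j$, which supports the corresponding $A$ and $B$. Thus (\ref{gain}) holds for $(p_{j-1},h_j,\theta_j)$. For all large $\lambda_j$, Lemma \ref{osc} provides $\ba^{(j)}\in\mathbf{R}^{n_j}$, with sum $n_j$, such that
\begin{equation}
\label{stage}
|\ba^{(j)}-\mathbf{1}|\leq1/j,\qquad\mathcal{H}(p_j,\ba^{(j)})<\mathcal{H}(p_j,\mathbf{1}).
\end{equation}
The second inequality persists for nonnegative functions on $[0,1]$ within some uniform distance $r_j>0$ of $p_j$.

We take $\lambda_j$ so large that also $|e_j|\leq u_j/2$, and $\sup|e_j|\leq2^{-j}r_l$ for all $l<j$. By the concavity of $\omega$, with $C_j$ independent of $\lambda_j\geq1$,
$$|e_j(x)-e_j(y)|\leq C_j\lambda_j^{-1/(8n_j)}\min(1,\lambda_j|x-y|)\leq\frac{C_j\lambda_j^{-1/(8n_j)}}{\omega(1/\lambda_j)}\,\omega(|x-y|).$$
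As $\omega$ is not of H\"{o}lder type, the fraction is at most $2^{-j}$ for some arbitrarily large values of $\lambda_j$, and we choose one of these. Then $p_j$ converges uniformly to a function $p\geq p_0/2$ with modulus $\omega$, and (\ref{stage}) holds for every $j$ with $p$ in place of $p_j$. Normalize $p$, and divide the weights by $n_j$. \qed

\medskip
{\bf Proof of Theorem \ref{examples} ii).}
We may assume $\Psi(x)\geq x$. Let $G$ be standard normal, and note that $E\Psi(s|G|)=o(s^2)$. Put $\sigma_0=1$ and $m_0=2$. For $k\geq1$ put $v_k=e^{k\sigma_{k-1}}\geq\sigma_{k-1}^2$ and $\sigma_k^2=m_kv_k$, where the integer $m_k$ is so large that
\begin{equation}
\label{scales}
\frac{E\Psi(\sigma_k|G|)}{m_k}\leq2^{-k},\qquad\frac{m_{k-1}(k+\log\sigma_k)}{m_k}\leq2^{-k}.
\end{equation}
Let $X=\sigma G$, where $\sigma$ is independent of $G$, equals $\sigma_k$ with probability $1/m_k$ for $k\geq1$, and equals $1$ otherwise. Then $E\Psi(|X|)<\infty$. The density is bounded and $E|X|<\infty$, so $H(X)$ is finite.

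Write $T_n=X_1+\cdots+X_n$ and $m=m_k$. Given the scales of its terms, $T_{2m}$ is normal with variance at least $m$. With probability at least $1-e^{-2}$ this variance is at least $mv_k$. Since conditioning does not increase entropy,
$$H(T_{2m})\geq\tfrac12\log m+\tfrac12(1-e^{-2})\log v_k.$$
Let $J$ be the least $j\geq k-1$ such that all scales in $T_m$ are at most $\sigma_j$. By (\ref{scales}), $\sum_{j>k}(j+\log\sigma_j)P(J=j)\leq2^{-k}$. Hence $P(J=k)\to1-e^{-1}$, and $E(J-k+1)\leq2$, so $J$ has bounded discrete entropy. We have $E[T_m^2\mid J=j]\leq m\sigma_j^2$ for every $j$, and also $E[T_m^2;J=k]\leq m(\sigma_{k-1}^2+v_k)\leq2mv_k$. Conditioning on $J$ lowers the entropy of $T_m$ by at most the discrete entropy of $J$. Bounding each conditional entropy by that of a normal law, we get
$$H(T_m)\leq\tfrac12\log m+\log\sigma_{k-1}+\tfrac12(1-e^{-1}+o(1))\log v_k+C,$$
with $C$ independent of $k$. As $\log v_k=k\sigma_{k-1}$, the difference $H(\bar X_{2m})-H(\bar X_m)=H(T_{2m})-H(T_m)-\log2$ tends to infinity. \qed

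\medskip
For the last example we arrange that a rare jump of $X_1$ lands where the density of $S$ is far from log-concave.

\begin{lemma}
\label{jump}
Let $W$ be the sum of a nondegenerate normal variable and an independent bounded variable, and let $\epsilon>0$. Put $X=W+L\xi$, where $\xi$ is an independent Bernoulli variable with mean $\epsilon/L^2$. For every large $n$, and then every large $L$, there are $\ba\prec\bb$ in $[1-1/n,\,1+1/n]^n$ with $H(S_\ba)>H(S_\bb)$.
\end{lemma}
{\bf Proof.}
After shifting and scaling, which changes $L$ and $\epsilon$ by fixed factors, $EW=0$ and $EW^2=1$. Write $X_i=W_i+L\xi_i$. We choose a large number $u$, then $n$, and then $L$. Put $m=\lceil1/\phi(u)\rceil$, $\alpha=n^{-1/2}+L^{-1/2}$, and
$$a_1=a_2=\alpha+u/L,\qquad a_3=\cdots=a_{m+2}=\alpha,\qquad a_{m+3}=\cdots=a_n=n^{-1/2}.$$
Let $1/\Lambda$ be the variance of the normal part of $W$. For any weights with $|\ba|\geq1$, the density $f$ of $S$ is positive and smooth, and $f(s)e^{\Lambda s^2/2}$ is log-convex. Thus $\rho'\leq\Lambda$.

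Expand $f$ according to which $\xi_i$ equal $1$. Two or more jumps have probability $O(L^{-4})$. The density of $\sum a_iW_i$ and its derivative have Gaussian decay, uniformly in large $L$. Hence, as $L\to\infty$,
$$\epsilon^{-1}L^2f(\alpha L+s)\to m\,g(s)+2g(s-u),$$
together with the first derivative, where $g$ is the density of $n^{-1/2}\sum W_i$. As $n\to\infty$, Lemma \ref{llt} lets us replace $g$ by $\phi$. The negative logarithmic derivative of the resulting function is
$$s-u\,\frac{2\phi(s-u)}{m\phi(s)+2\phi(s-u)}.$$
Since $m\phi(u\mp1)$ is of order $e^{\pm u}$, this equals $u-1+o(1)$ at $s=u-1$, and $1+o(1)$ at $s=u+1$, as $u\to\infty$. With our order of choices we obtain
$$\int_{-1}^1[\Lambda-\rho'(a_1L+s)]\,{\rm d}s\geq u/2.$$

Let $V=X_1-X_2$. Consider the event that $|W_1|,|W_2|\leq2$ and $\xi_1$ is the only nonzero $\xi_i$. It has probability at least $\epsilon/(2L^2)$, and on it $V\geq L/2$. Given this event, $S-a_1L$ has density at least $\phi(2)/2$ on $[-1,1]$, again by Lemma \ref{llt}. Since $\Lambda-\rho'\geq0$, it follows that $E[V^2(\Lambda-\rho'(S))]\geq c\epsilon u$ with an absolute constant $c$. For large $u$,
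$$E[V^2\rho'(S)]\leq2\Lambda(1+\epsilon)-c\epsilon u<0.$$

Let $\rho_t$ be the score of $S+tV$. Lemma \ref{deriv} applies because of the normal parts. As $(S,V)$ and $(S,-V)$ have the same law,
$$\frac1t\,\frac{\rm d}{{\rm d}t}H(S+tV)=E\Big[V\,\frac{\rho_t(S+tV)-\rho_t(S-tV)}{2t}\Big].$$
The integrand is at most $\Lambda V^2$ and tends to $V^2\rho'(S)$ as $t\downarrow0$. By Fatou's lemma the derivative is negative for all small $t>0$. Take $\bb=(a_1+t,a_2-t,a_3,\ldots,a_n)$, and multiply $\ba$ and $\bb$ by $\sqrt n$. \qed

\medskip
{\bf Proof of Theorem \ref{examples} iii).}
Start from a standard normal $G$ and apply Lemma \ref{jump} repeatedly, with $\epsilon=2^{-k}$, $n_k>n_{k-1}$ and $L_k\geq1$ at step $k$. The limit $X=G+\sum L_k\xi_k$ has finite variance and a normal part, so it satisfies the hypotheses of Theorem \ref{main}. It differs from the $k$th partial sum with probability at most $\sum_{j>k}2^{-j}L_j^{-2}$. For densities $f,g$ with given bounds on their suprema and second moments, and every $r\geq1$,
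$$\int|\eta(f)-\eta(g)|\leq C\int|f-g|^{1/2}\leq C\Big(r\int|f-g|\Big)^{1/2}+Cr^{-1/2}.$$
Entropy is thus continuous in total variation on such densities. If each $L_j$ is chosen large enough, all the strict inequalities obtained along the way remain true for $X$. \qed

\medskip
{\bf Remark}
Given a finite variance, the decay in (\ref{cond}) is equivalent to finiteness of the Fisher information of some $X_1+\cdots+X_k$ (Bobkov et al.\ 2014, Theorem 1.3). The representation by mixtures of uniform laws in Lemma \ref{block} comes from Section 4 of the same paper. Normal scale mixtures were used by Bobkov et al.\ (2013) to exhibit slow convergence in the entropic central limit theorem. Luo (2026) uses oscillating perturbations, including a single cosine, to separate equal from unequal weights for two summands. In those examples equal weights have the smaller entropy; Lemma \ref{pattern} is what reverses the sign here. Our results concern Shannon entropy only, and we give no explicit bound on the threshold for $n$ in Theorem \ref{main}.

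\end{document}
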